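# Splice Once: A Short Proof that Rectified Flow Preserves Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Liu, Gong and Liu that a rectified flow has the same time marginals as the process that induces it. The velocity field is only assumed to be Borel, and its ODE to be uniquely solvable. The original proof passes to the continuity equation and quotes a uniqueness theorem that carries the difficulty. We instead ask how nearly the ODE can be satisfied up to time $t$ by a process with the correct marginals. One conditional resampling and Taylor's inequality show that the least error has derivative zero in $t$, so it vanishes, and compactness gives an exact solution. No PDE, smoothed flow, time grid or martingale estimate is used. The transport cost and straightening theorems follow in a few lines. We also show by example that an integrability condition left implicit in the original statement cannot be omitted.

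## 1 Introduction

Many generative models are trained by joining two distributions with random paths $X_t$ and regressing the velocity on the position [1, 2, 3]. Samples are then produced by following the regression field $v$. The training paths may cross and depend on their destination, while the sampling paths see only their current position. The method rests on the fact that the two have the same distribution at each time.

**The Marginal Preservation Problem.** *Let $v(x,t)=\mathbb E[\dot X_t\mid X_t=x]$, and suppose that $\mathrm dZ_t=v(Z_t,t)\,\mathrm dt$ with $Z_0=X_0$ has a unique solution. Show that $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for all $t$, without assuming any continuity of $v$.*

This is Theorem 3.3 of Liu, Gong and Liu [1], from which their guarantees on transport cost and straightening are derived. They check that both families of laws solve the same continuity equation. They then cite [4, 5] for the fact that uniqueness passes from the ODE to that equation.

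For Lipschitz $v$ this last step is classical. For Borel $v$ it is the substance of the theorem, and it is normally obtained from the superposition principle. The standard proof of that principle smooths the equation, develops the method of characteristics for the smoothed field, and passes to a limit [6]. Other routes use convex duality [7], or resampling along fine random partitions [8].

### Contribution

We give a direct proof from textbook measure theory. As in the earlier proofs, there is a routine compactness step. Everything that precedes it in those proofs is replaced by the observation that one real function of one variable has derivative zero. The complete argument is in Section 3.1.

## 2 Method

Section 2.1 explains the idea informally, and Section 2.2 lists the results.

### 2.1 Overview

**Fix the marginals first.** The process $Z$ solves the ODE, but its marginals are unknown. The process $X$ has the right marginals, but does not solve the ODE. We stay among processes with the right marginals and minimize the *defect*

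$$
D_t(Y)=Y_t-Y_0-\int_0^t v(Y_s,s)\,\mathrm ds. \tag{1}
$$

If the defect can be made zero, uniqueness identifies the resulting process with $Z$.

**A splice stops the defect from growing.** Follow $Y$ until time $t$, and continue along a fresh copy of $X$ conditioned to pass through $Y_t$. This leaves every marginal unchanged. Given the past, the new velocity has mean $v(Y_t,t)$. The defect acquired next is therefore centered to first order, and it has no first-order effect on a smooth penalty. So the least achievable penalty starts at zero and stays there.

### 2.2 Main Results and Properties

The standing assumption is

$$
\int_0^1\mathbb E|\dot X_t|\,\mathrm dt<\infty. \tag{I}
$$

For the linear interpolation $X_t=tX_1+(1-t)X_0$, it says that $\mathbb E|X_1-X_0|<\infty$, which is the usual condition for $v$ to be defined. It also holds for $X_t=\alpha_tX_1+\beta_tX_0$ with absolutely continuous $\alpha,\beta$ and integrable endpoints.

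**Marginals** [Theorem 1]. *Some random solution of the ODE has the marginals of $X$. Under uniqueness, the rectified flow has them.*

**Transport costs** [Theorem 2]. *Rectifying a coupling increases no convex transport cost.*

**Straightening** [Theorem 3]. *Among the first $K$ rectified flows, one has straightness error $O(1/K)$.*

**Integrability** [Propositions 4 and 5]. *Marginal preservation can fail if (I) is dropped. A spatially local form of (I) suffices when solutions are unique on every initial time interval.*

No integrability in time is stated in [1], but the proof there differentiates under an expectation. Proposition 4 shows that a condition of this kind has to be read into the statement.

## 3 Theoretical Analysis

- [Section 3.1] proves marginal preservation for general, possibly nonlinear, interpolations.
- [Sections 3.2 and 3.3] deduce the two consequences for linear interpolation.
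- [Section 3.4] examines assumption (I). It is not used elsewhere.

### 3.1 Preservation of the Marginals

Processes are random elements of $C([0,1],\mathbb R^d)$. For an absolutely continuous path $\gamma$, put $\dot\gamma_t=\lim_n n(\gamma_{t+1/n}-\gamma_t)$ where this limit exists, and $\dot\gamma_t=0$ elsewhere. This is a Borel function of $(\gamma,t)$.

**Definition 1.** Let $X$ have absolutely continuous paths. An *expected velocity* of $X$ is a Borel map $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ such that $v(X_t,t)=\mathbb E[\dot X_t\mid X_t]$ a.s., for a.e. $t$. We fix any such map.

**Definition 2.** The process $X$ is *rectifiable*, with *rectified flow* $Z$, if $Z_0=X_0$, the paths of $Z$ a.s. solve

$$
z_t=z_0+\int_0^t v(z_s,s)\,\mathrm ds,\qquad t\in[0,1], \tag{2}
$$

and the solution of (2) is unique for $\mathrm{Law}(X_0)$-a.e. initial point.

In [1] the paths of $X$ are also required to be $C^1$, and $v$ to be locally bounded. We need neither condition.

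**Theorem 1** (cf. [1, Theorem 3.3]). *Assume (I). There is a process $Y$ whose paths a.s. solve (2) and which satisfies $\mathrm{Law}(Y_t)=\mathrm{Law}(X_t)$ for all $t$. If $X$ is rectifiable, then $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for all $t\in[0,1]$.*

We recall three standard facts.

- **Gluing.** Suppose $\mathrm{Law}(Y_t)=\mathrm{Law}(X_t)$. Draw $Y$, and then draw $X$ from its regular conditional law given $X_t=x$, at $x=Y_t$. Both processes keep their laws, $X_t=Y_t$ a.s., and $\mathbb E[F(X)\mid Y]=\mathbb E[F(X)\mid X_t]$ whenever $F(X)$ is integrable.

- **Lebesgue points.** If $U_r$ is a Borel function of $(X,r)$ and $\int_0^1\mathbb E|U_r|\,\mathrm dr<\infty$, then $\int_t^{t+h}\mathbb E|U_r-U_t|\,\mathrm dr=o(h)$ for a.e. $t$. This is Lebesgue's differentiation theorem applied to $r\mapsto\mathbb E|U_r-\xi(X)|$, with $\xi$ in a countable dense subset of $L^1(\mathrm{Law}(X);\mathbb R^d)$.

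- **Compactness** [9, Theorems 5.1 and 7.3]. Write $\omega_\delta(Y)=\sup_{|t-s|\le\delta}|Y_t-Y_s|$. If processes $Y^n$ share an initial law and $\sup_n\mathbb E\,\omega_\delta(Y^n)\to0$ as $\delta\to0$, then a subsequence converges in law.

*Proof of Theorem 1.* Call a process $Y$ *admissible* if its paths are absolutely continuous, $\mathrm{Law}(Y_t)=\mathrm{Law}(X_t)$ for all $t$, and $\mathrm{Law}(\dot Y_t)=\mathrm{Law}(\dot X_t)$ for a.e. $t$. The process $X$ itself is admissible. By (I) and Jensen's inequality, $\int_0^1\mathbb E|v(X_t,t)|\,\mathrm dt<\infty$. Hence the defect (1) is a.s. defined and continuous in $t$ for any process with the marginals of $X$.

Let $\psi(m)=\sqrt{1+|m|^2}-1$. Both $\psi$ and $\nabla\psi$ are 1-Lipschitz, so

$$
\psi(m+a)\le\psi(m)+\nabla\psi(m)\cdot a+2\min(|a|,|a|^2). \tag{3}
$$

Set $U_t=\dot X_t-v(X_t,t)$ and

$$
\varphi(t)=\inf_{Y\text{ admissible}}\ \sup_{s\le t}\ \mathbb E\,\psi(D_s(Y)).
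$$

The function $\varphi$ is finite and nondecreasing, and $\varphi(0)=0$.

**Step 1: $\varphi(1)=0$.** Fix $0\le t<t+h\le1$ and an admissible $Y$. Glue $X$ to $Y$ at time $t$, and let $Y'$ equal $Y$ on $[0,t]$ and $X$ on $[t,1]$. Then $Y'$ is admissible, its defect agrees with that of $Y$ up to time $t$, and

$$
D_s(Y')=D_t(Y)+\int_t^sU_r\,\mathrm dr,\qquad s\ge t. \tag{4}
$$

Since $\psi$ is 1-Lipschitz and $Y$ is arbitrary,

$$
0\le\varphi(t+h)-\varphi(t)\le\int_t^{t+h}\mathbb E|U_r|\,\mathrm dr.
$$

Thus $\varphi$ is absolutely continuous.

For a.e. $t$, the variable $U_t$ is integrable, $\mathbb E[U_t\mid X_t]=0$, and $t$ is a Lebesgue point of $U$. Take such a $t$. The gluing gives $\mathbb E[U_t\mid Y]=0$, and hence

$$
\mathbb E\big[\nabla\psi(D_t(Y))\cdot U_t\big]=0.
$$

Write the integral in (4) as $(s-t)U_t+\int_t^s(U_r-U_t)\,\mathrm dr$. Use (3) for the first term and the Lipschitz bound for the second. For $t\le s\le t+h$ this gives

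$$
\mathbb E\,\psi(D_s(Y'))\le\mathbb E\,\psi(D_t(Y))+2h\,\mathbb E\min(|U_t|,h|U_t|^2)+\int_t^{t+h}\mathbb E|U_r-U_t|\,\mathrm dr.
$$

The last two terms depend on neither $Y$ nor $s$. Both are $o(h)$, by dominated convergence and by the choice of $t$ respectively. Taking the supremum over $s$ and the infimum over $Y$, we get $\varphi(t+h)\le\varphi(t)+o(h)$. So $\varphi'=0$ a.e., and $\varphi(1)=0$.

**Step 2: an exact solution.** Choose admissible $Y^n$ with $\sup_{t\le1}\mathbb E\,\psi(D_t(Y^n))\to0$. Splitting the speed at the level $\delta^{-1/2}$ gives

$$
\mathbb E\,\omega_\delta(Y^n)\le\delta^{1/2}+\int_0^1\mathbb E\big(|\dot X_r|-\delta^{-1/2}\big)_+\,\mathrm dr.
$$

By (I), the right side tends to $0$ with $\delta$. Along a subsequence, $Y^n$ therefore converges in law to a process $Y$, which again has the marginals of $X$.

Given $\varepsilon>0$, choose a bounded continuous field $w$ with $\int_0^1\mathbb E|(v-w)(X_s,s)|\,\mathrm ds\le\varepsilon$. This is possible because such fields are dense in $L^1$ of any finite Borel measure on $\mathbb R^d\times[0,1]$. Let $D^w_t$ be the defect (1) with $w$ in place of $v$. It is a continuous function of the path, and $\mathbb E|D_t-D_t^w|\le\varepsilon$ for every process with the marginals of $X$. Since $\psi\ge0$, the portmanteau theorem gives

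$$
\mathbb E\,\psi(D_t(Y))\le\mathbb E\,\psi(D^w_t(Y))+\varepsilon\le\liminf_n\mathbb E\,\psi(D^w_t(Y^n))+\varepsilon\le2\varepsilon.
$$

Hence $D_t(Y)=0$ a.s. for each $t$. By continuity in $t$, the paths of $Y$ a.s. solve (2).

Finally, suppose $X$ is rectifiable, and glue $Z$ to $Y$ at time $0$. They solve (2) from the same point, so $Z=Y$ a.s. $\square$

*Remark.* The conclusion holds under the other natural readings of "unique" in [1]. Uniqueness in law gives $\mathrm{Law}(Z)=\mathrm{Law}(Y)$ at once. Uniqueness among processes on the original probability space implies the uniqueness in Definition 2. Indeed, on the set of initial points with two distinct solutions, a pair of them can be chosen as a universally measurable function of the point, by the Jankov–von Neumann selection theorem.

### 3.2 Convex Transport Costs

This section and the next contain the arguments of [1], written with a random time. They are included for completeness.

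A coupling $(X_0,X_1)$ with $\mathbb E|X_1-X_0|<\infty$ is called rectifiable if $X_t=tX_1+(1-t)X_0$ is rectifiable.

**Theorem 2** ([1, Theorem 3.5]). *Let $Z$ be the rectified flow of a rectifiable coupling $(X_0,X_1)$. Then $\mathbb E\,c(Z_1-Z_0)\le\mathbb E\,c(X_1-X_0)$ for every convex $c:\mathbb R^d\to\mathbb R$.*

*Proof.* Let $\tau$ be uniform on $[0,1]$ and independent of $(X,Z)$. Then

$$
Z_1-Z_0=\mathbb E[v(Z_\tau,\tau)\mid Z],\qquad v(Z_\tau,\tau)\overset{\text{law}}=v(X_\tau,\tau)=\mathbb E[X_1-X_0\mid X_\tau,\tau], \tag{5}
$$

where the equality in law follows from Theorem 1. Apply Jensen's inequality to each conditional expectation. $\square$

### 3.3 Straightening by Reflow

Following [1], define

$$
S(Z)=\int_0^1\mathbb E|Z_1-Z_0-\dot Z_t|^2\,\mathrm dt,\qquad V(X_0,X_1)=\int_0^1\mathbb E|X_1-X_0-v(X_t,t)|^2\,\mathrm dt.
$$

**Theorem 3** ([1, Theorem 3.7]). *Put $(Z^0_0,Z^0_1)=(X_0,X_1)$. For $k=0,\dots,K$, suppose that $(Z_0^k,Z_1^k)$ is rectifiable, with rectified flow $Z^{k+1}$. Then*

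$$
\sum_{k=0}^K\big[S(Z^{k+1})+V(Z^k_0,Z^k_1)\big]\le\mathbb E|X_1-X_0|^2.
$$

*Proof.* We may assume that the right side is finite. The conditional expectations in (5) are then orthogonal projections in $L^2$, so

$$
\mathbb E|X_1-X_0|^2=V(X_0,X_1)+\mathbb E|v(X_\tau,\tau)|^2=V(X_0,X_1)+S(Z)+\mathbb E|Z_1-Z_0|^2.
$$

Apply this identity to each $(Z_0^k,Z_1^k)$ and sum over $k$. $\square$

### 3.4 The Role of Integrability

**Proposition 4.** *There is a process $X$ in $[0,1]$ with $C^1$ paths such that $\dot X_t$ is a bounded random variable and $\mathbb E[\dot X_t\mid X_t]=0$ for every $t$, but $\mathrm{Law}(X_1)\ne\mathrm{Law}(X_0)$.*

Here $v\equiv0$ and $Z_t\equiv X_0$. All the explicit hypotheses of [1, Theorem 3.3] hold, and its conclusion fails.

*Proof.* For $n\ge0$, stage $n$ of the Cantor construction consists of $2^n$ intervals. Let $G_n$ be the union of their open middle thirds. Choose a nondecreasing $C^1$ function $c_n$ with $c_n(0)=0$ whose derivative vanishes outside $G_n$, and which rises by $2^{-n}$ on each component of $G_n$.

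Put $g_0=c_0$ and $g_n=c_n-c_{n-1}$ for $n\ge1$. On each interval of stage $n-1$, the function $g_n$ rises from $0$ to $2^{-n}$, falls to $-2^{-n}$, and returns to $0$. It vanishes elsewhere. Thus $|g_n|\le2^{-n}$ for all $n\ge0$. The sets $G_n$ are disjoint, so at each $t$ at most two of the numbers $g_n'(t)$ are nonzero, and

$$
\sum_ng_n'(t)=0,\qquad\sum_ng_n(0)=0,\qquad\sum_ng_n(1)=1.
$$

The function $F_n(x,t)=x+2^{n-1}g_n(t)\,x(1-x)$ is a distribution function in $x\in[0,1]$, with density $\partial_xF_n\ge\frac12$. Let $\mathbb P(N=n)=2^{-n-1}$, let $\xi$ be uniform on $[0,1]$ and independent of $N$, and define $X_t$ by $F_N(X_t,t)=\xi$.

By the implicit function theorem the paths are $C^1$, with $\dot X_t=-(\partial_tF_N/\partial_xF_N)(X_t,t)$. This is bounded for each fixed $t$. For bounded Borel $f$,

$$
\mathbb E[f(X_t)\dot X_t]=-\frac14\sum_ng_n'(t)\int_0^1f(x)\,x(1-x)\,\mathrm dx=0.
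$$

However, $X_0$ is uniform, while $\mathbb P(X_1\le x)=x+x(1-x)/4$. $\square$

The proof in [1] uses compactly supported test functions, for which a local form of (I) justifies the differentiation. That case reduces to Theorem 1. Since solutions might now escape to infinity, uniqueness is understood, as usual in ODE theory, on every initial interval.

**Proposition 5.** *In place of (I), assume that $\mathbb E|\dot X_t|<\infty$ for a.e. $t$, and that $\int_0^1\mathbb E\big[|\dot X_t|\mathbf 1_{\{|X_t|\le R\}}\big]\,\mathrm dt<\infty$ for every $R$. Suppose $X$ is rectifiable, and that for $\mathrm{Law}(X_0)$-a.e. initial point the solution of (2) is unique on every $[0,T]$ with $T\le1$. Then $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for all $t$.*

*Proof.* Take nonnegative $\chi_k\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the ball of radius $k$, and set

$$
\Theta(x)=\sum_{k\ge1}\varepsilon_k\chi_k(x)\,(1,x)\in\mathbb R^{1+d}.
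$$

If the numbers $\varepsilon_k>0$ decrease fast enough, then $\Theta$ is $C^1$, tends to $0$ at infinity, and $\Theta(X)$ satisfies (I). The map $(y_0,y)\mapsto y/y_0$ is smooth on $\{y_0>0\}$ and is a left inverse of $\Theta$. An expected velocity of $\Theta(X)$ is therefore $\tilde v(\Theta(x),t)=\Theta'(x)v(x,t)$, extended by zero.

Theorem 1 gives a process $W$ that solves the ODE for $\tilde v$ and has the marginals of $\Theta(X)$. By continuity it stays in the compact set $\Theta(\mathbb R^d)\cup\{0\}$. Glue so that $W_0=\Theta(Z_0)$. On any interval $[0,T]$ where $W$ does not vanish, the chain rule shows that $\Theta^{-1}(W)$ solves (2), so $W=\Theta(Z)$ there. At a first zero $T$ of $W$, continuity would give $\Theta(Z_T)=0$, which is impossible. Hence $W=\Theta(Z)$ on $[0,1]$, and the claim follows because $\Theta$ is injective. $\square$

## 4 Related Works and Discussion

**Proofs through the continuity equation.** The original argument relies on Kurtz [4] and Ambrosio and Crippa [5]. Later treatments of rectified flow at this generality [10, 11] also go through the superposition principle.

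- *Smoothing.* The standard proof [6, §§8.1–8.2] convolves the measures and their flux, and proves local Lipschitz bounds for the quotient. It constructs the flow of that field, proves uniqueness for the smoothed equation, and excludes explosion. Step 1 replaces all of these stages, together with the derivation of the PDE. Step 2 is the usual closing argument of that proof. It is shorter here because the approximations have exactly the right marginals and the field never changes.

- *Duality.* Bernard [7], following Young, works with measures on generalized curves. He uses convex separation and a mollified value function on space-time. Our $\varphi$ is also a value function, but it depends on time alone and needs no regularization.

**Proofs by resampling.** The existence statement in Theorem 1 is known. It is the zero-diffusion case of the mimicking theorem of Brunick and Shreve [8, Corollary 3.7], which extends work of Krylov and Gyöngy.

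- *Concatenated measures.* The proof in [8] is the closest to ours, and our splice is their concatenation at a single time. They concatenate along a whole partition, approximate the coefficients by sampling at random times, and control the accumulated error with a discrete martingale estimate [8, Theorem 4.3, Propositions 6.3 and 6.5]. Taking the infimum first removes these three steps. We analyze only one splice, and exceptional times are harmless because $\varphi'=0$ is needed only almost everywhere.

- *Transition matching.* Shaul et al. [12] resample the velocity of a linear interpolation at each step, and point out that this derives the flow matching velocity without the continuity equation. Their theorem is a short-time comparison with an Euler step, rather than a global statement for a Borel field.

- *Entropy minimization.* Resampling at one time is used in [13, 14] to lower relative entropy under marginal constraints.

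**Other borrowed devices.** Showing that a distance stays zero by bounding its one-sided derivative is the classical pattern of flow-invariance proofs [15]. Adding a point at infinity, as in Proposition 5, is a standard way to localize superposition results; compare [16]. What is new here, to our knowledge, is the minimal defect $\varphi$ with its one-splice estimate, and the example in Proposition 4.

**Scope.** The argument uses the process $X$ as a supply of paths to splice. It therefore does not prove the superposition principle for an abstract solution of the continuity equation, where no paths are given. In rectified flow the paths are part of the data, and keeping them is what makes the proof short.

## References

[1] X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.

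[3] M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.

[4] T. G. Kurtz. Equivalence of stochastic equations and martingale problems. In *Stochastic Analysis 2010*. Springer, 2011.

[5] L. Ambrosio and G. Crippa. Existence, uniqueness, stability and differentiability properties of the flow associated to weakly differentiable vector fields. In *Transport Equations and Multi-D Hyperbolic Conservation Laws*. Springer, 2008.

[6] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[7] P. Bernard. Young measures, superposition and transport. *Indiana Univ. Math. J.* 57:247–276, 2008.

[8] G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23:1584–1628, 2013.

[9] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

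[10] G. Mena, A. K. Kuchibhotla and L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.

[11] J. Zhang and C. Scott. Flow straight and fast in Hilbert space: Functional rectified flow. arXiv:2509.10384, 2025.

[12] N. Shaul, U. Singer, I. Gat and Y. Lipman. Transition matching: Scalable and flexible generative modeling. arXiv:2506.23589, 2025.

[13] A. Baradat and C. Léonard. Minimizing relative entropy of path measures under marginal constraints. Preprint, 2020.

[14] S. Athreya, V. S. Borkar and N. Gadhiwala. Controlled martingale problems and their Markov mimics. arXiv:2309.00488, 2023.

[15] H. Brezis. On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.* 23:261–263, 1970.

[16] L. Ambrosio, F. Renzi and F. Vitillaro. The superposition principle for local 1-dimensional currents. arXiv:2503.18157, 2025.
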